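# Volatility cycles and chaos in a spherical minority game with two types of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine limits on how far the exact solution of the spherical batch minority game of Galla, Coolen and Sherrington can be extended. We keep the linear update rule and the spherical constraint, but give an arbitrarily small fraction $\phi$ of the agents no score memory and a learning rate of order $1/\phi$. We work at small information ratio $\alpha$ and small radius $r$, inside the zero-volatility phase of the original game. For every sufficiently large $n$ we construct an open set of parameters on which the volatility converges to a cycle of minimal period $n$, with peaks above $100$. This happens for random initial scores independent of the strategies, however their norm is shared between the two types, although a stationary ansatz gives zero volatility. On another open set, uncountably many initial conditions produce aperiodic volatility, and they are limits of initial conditions that produce zero volatility. The results hold in the thermodynamic limit and, with high probability, at all times in large finite markets. Heterogeneity in memory alone, or in learning rate alone, cannot make such cycles attract every start.

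## 1. Introduction

The minority game (MG) describes traders who try to oppose the majority, using fixed random strategies and a common source of information [1]. Its main observable is the volatility of the total bid. Generating functional methods give equations for the macroscopic dynamics [2], but extracting the volatility from them is difficult.

Galla, Coolen and Sherrington [3] removed this difficulty by making the update rule linear and confining the scores to a sphere. They assumed a time-translation invariant state with a constant Lagrange multiplier, and showed that only the frequencies $0$ and $\pi$ then survive. This gave the volatility in three phases: oscillating (O), frozen (F), and frozen with anomalous response and zero volatility (AF). They also found that initial conditions have no macroscopic effect.

The stationary analysis has since been applied to a second spherical normalisation [4], to external bids [5], and to grand-canonical games with heterogeneous memory loss [6]. The model of [4] already has a phase that depends on initial conditions, but the states reported there are again frozen or of period two. In [6] the restriction to two frequencies is attributed to the harmonic update rules. One might therefore hope for a general result: that an undriven linear spherical MG always settles into a state of period at most two, and so has only a few phases.

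In this paper we show that there is no such result. We add to the game of [3] a small group of *impatient* agents, who learn quickly and remember only the last round. All agents remain minority players, and the linear part of the update still has a real spectrum. Nevertheless, at small $\alpha$ and $r$ and for suitable large learning rates, there are infinitely many periodic phases (Theorem 1) and there is macroscopic chaos (Theorem 2). The conclusion of Theorem 1 is impossible if the agents differ only in memory or only in learning rate (Proposition 3). These results do not contradict the homogeneous solution of [3].

The instability comes from the constraint itself. The scores of the impatient agents are proportional to the latest bids, so high volatility makes them occupy more of the sphere. Normalisation then shrinks the positions with which the other agents had been cancelling the bid.

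Cycles and chaos are known in other learning models. A large learning rate destabilises the conventional MG [7], and heterogeneous time scales were studied in [8]. Complex dynamics occurs in random games with non-linear choice rules and non-symmetric payoffs [9, 10]. Our feedback resembles that of leverage-cycle models [11, 12], where a volatility-dependent constraint is imposed explicitly. The scalar recursion that we obtain is a perturbed, asymmetric form of the absolute difference equation of Kent and Sedaghat [13]. We analyse it near a saddle-node bifurcation, as in Pomeau–Manneville intermittency [14], and use the standard crossing argument for topological horseshoes [15].

## 2. Model Definitions

There are $N$ agents and $p=\alpha N$ values of the information; integer parts are understood. Agent $i$ has two strategies $\mathbf R_{i1},\mathbf R_{i2}\in\{-1,1\}^p$, with all entries independent and uniform. Put

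$$\boldsymbol\xi_i=\tfrac12(\mathbf R_{i1}-\mathbf R_{i2}),\qquad \boldsymbol\Omega=\frac1{2\sqrt N}\sum_i(\mathbf R_{i1}+\mathbf R_{i2}),$$

and $J_{ij}=2N^{-1}\boldsymbol\xi_i\cdot\boldsymbol\xi_j$, $h_i=2N^{-1/2}\boldsymbol\xi_i\cdot\boldsymbol\Omega$. The scores evolve according to

$$[1+\lambda(t+1)]\,q_i(t+1)=\rho_i q_i(t)-\Gamma_i\Big[h_i+\sum_jJ_{ij}q_j(t)\Big],\qquad \frac1N\sum_iq_i(t)^2=r^2, \tag{1}$$

with $1+\lambda(t)>0$. Here $\rho_i$ is a memory factor and $\Gamma_i>0$ a learning rate. The game of [3] has $\rho_i=\Gamma_i=1$, and its phase AF is the region

$$\alpha<\min\{3-2\sqrt2,\ r^2/(1+r^2)\}.$$

Until Section 5 there are two types of agents. A fraction $1-\phi$ is *patient*, with $(\rho_i,\Gamma_i)=(1,1)$. The rest are *impatient*, with $(\rho_i,\Gamma_i)=(0,\Gamma)$.

The total bid and the volatility are

$$\mathbf A(t)=\boldsymbol\Omega+N^{-1/2}\sum_iq_i(t)\boldsymbol\xi_i,\qquad \sigma_t^2=p^{-1}|\mathbf A(t)|^2 .$$

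Reversing all strategy entries for one value of the information reverses that component of $\mathbf A(t)$ and leaves (1) unchanged. The mean bid therefore vanishes as $N\to\infty$, and we do not subtract it.

Initial scores are drawn independently of one another and of the strategies, from a symmetric law with finite non-zero fourth moment. They are then rescaled within each type, so that the patient agents hold a share $\theta\in[0,1]$ of the squared norm $Nr^2$. For example, the start $q_i(0)=\pm r$ has $\theta=1-\phi$.

## 3. Macroscopic Dynamics

We first rewrite (1) exactly. Define

$$\gamma=\phi\Gamma,\qquad \epsilon=\sqrt\alpha/r,\qquad a=\epsilon\Gamma\sqrt\phi .$$

We use $(a,\gamma,\phi,r)$ as coordinates on parameter space. Then $\alpha=\phi r^2a^2/\gamma^2$, so at fixed $a$ and $\gamma$ the point $(\alpha,r)$ lies in AF once $\phi$ and $r$ are small.

Let $X=(X_1,X_2)$ be the $p\times N$ matrix with columns $\sqrt{2/N}\,\boldsymbol\xi_i$, split into patient and impatient parts. Set

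$$W=X_1X_1^T,\qquad V=\phi^{-1}X_2X_2^T,\qquad f=\sqrt{2/p}\;\boldsymbol\Omega .$$

We undo the normalisation by writing

$$g_t=\prod_{s=1}^t[1+\lambda(s)],\qquad u_t=\frac{g_t\,\mathbf q(t)}{r\sqrt N},\qquad y_t=g_t\sqrt{2/p}\;\mathbf A(t).$$

Then $|u_t|=g_t$, $y_t=g_tf+\epsilon^{-1}Xu_t$, and

$$u^{(1)}_{t+1}=u^{(1)}_t-\epsilon X_1^Ty_t,\qquad u^{(2)}_{t+1}=-\epsilon\Gamma X_2^Ty_t .$$

The component of $u_t^{(1)}$ in $\ker X_1$ is conserved; call its length $k$. Put $z_t=-\epsilon^{-1}X_1u_t^{(1)}$. Whenever $W$ is invertible,

$$
\begin{aligned}
z_{t+1}&=z_t+Wy_t,\\
g_{t+1}^2&=k^2+\epsilon^2\langle z_{t+1},W^{-1}z_{t+1}\rangle+a^2\langle y_t,Vy_t\rangle,\\
y_{t+1}&=g_{t+1}f-z_{t+1}-\gamma Vy_t .
\end{aligned}\tag{2}
$$

The observables are $\sigma_t^2=|y_t|^2/(2g_t^2)$ and $1+\lambda(t+1)=g_{t+1}/g_t$. Equations (2) define a Lipschitz map $\mathcal F$ of the state $v=(z,y,k)$, positively homogeneous of degree one. They make sense with $z,y$ in any real Hilbert space $\mathcal H$.

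The *reference system* with parameters $(a,\gamma)$ has $W=V=1$, $\epsilon=0$, $f=e$ a unit vector, and initial state $(0,e,\sqrt\theta)$. We denote its map by $\mathcal F_0$. A *$\delta$-perturbation* of it is a system (2), on any $\mathcal H$, such that:

- each of $a,\gamma,\epsilon,f,W,V$ is within $\delta$ of its reference value, in norm;
- the initial state is continuous in $\theta$, is within $\delta$ of $(0,e,\sqrt\theta)$, and has $k>0$ for $\theta>0$.

**Lemma 1.** *Fix a reference system with $a,\gamma>0$ and a small $\delta>0$. Suppose that the values of $a,\gamma$ in the game are within $\delta/2$ of the reference values, and that $\phi,r$ are small enough. Then the finite game is a $\delta$-perturbation with probability tending to one. Moreover, there is a non-random $\delta$-perturbation whose $g_t$ and $|y_t|$ are the limits in probability of those of the finite game, for each fixed $t$ and $\theta$.*

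*Proof.* By the Bai–Yin theorem [16], the extreme eigenvalues of $W$ tend to $(\sqrt{1-\phi}\pm\sqrt\alpha)^2$, and those of $V$ to $(1\pm ar/\gamma)^2$. The normalised trace $p^{-1}\operatorname{tr}Q$ of every word $Q$ in $W,V$ has a non-random limit. This follows from the asymptotic freeness of a Wigner matrix and deterministic projections [17, Theorem 5.4.5], on regarding $X$ as an off-diagonal block.

We have $z_0=\sqrt\theta\,\hat z$ and $y_0=f-\sqrt\theta\,\hat z-\sqrt{1-\theta}\,\hat w$, where $\hat z,\hat w$ do not depend on $\theta$. Given $X$, the entries of $\boldsymbol\Omega$ are independent and centred, with variances uniformly $\frac12+o(1)$ and fourth moments at most $3$. Chebyshev's inequality therefore gives, up to $o(1)$ in probability,

$$\langle f,Qf\rangle=\frac{\operatorname{tr}Q}p,\qquad \langle\hat z,Q\hat z\rangle=\frac{r^2\operatorname{tr}(QW)}{(1-\phi)p},\qquad \langle\hat w,Q\hat w\rangle=\frac{r^2\operatorname{tr}(QV)}p,$$

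while mixed products tend to zero. In particular $|f|\to1$ and $|\hat z|,|\hat w|\to r$. Also $\epsilon=a\sqrt\phi/\gamma$ and $k^2=\theta(1-\epsilon^2\langle\hat z,W^{-1}\hat z\rangle)$. The first claim follows, with $e=f/|f|$.

For the second claim, take the span of formal words applied to $f,\hat z,\hat w$, with the limiting inner product. Divide out null vectors and complete. The operator bounds pass to this space, and $W^{-1}$ is a uniform limit of polynomials in $W$. Induction in (2) gives the convergence. ∎

We call the non-random system the *thermodynamic limit*. Any statement proved for all $\delta$-perturbations thus holds both in this limit and in large finite markets.

Since $g_{t+1}$ is the norm of a linear function of $v_t$, we have

$$|\mathcal F(v)-\mathcal F_0(v)|\le C\delta|v|.$$

On sets where $|v_t|$ is bounded and $g_{t+1}$ is bounded away from zero, the first derivatives also differ by $O(\delta)$, and the second derivatives are bounded. None of these constants depends on $\mathcal H$.

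The subspace $E=\mathbb Re\times\mathbb Re\times\mathbb R$ is invariant under $\mathcal F_0$. The components of $(z,y)$ orthogonal to $e$ evolve under $\mathcal F_0$ by

$$B(z,y)=(z+y,\,-z-(1+\gamma)y).$$

The eigenvalues of $B$ solve $x^2+\gamma x-\gamma=0$. They lie in $(-1,1)$ when $0<\gamma<\frac12$, which we assume from now on.

**Lemma 2.** *Let $v_*\in E$ be a unit vector with $\mathcal F_0^n(v_*)=\Lambda v_*$ and $\Lambda\ge1$, and suppose $g>0$ along its orbit. Suppose also that $v_*$ is linearly stable within $E$ for the map $\mathcal F_0^n/|\mathcal F_0^n|$. Then, for small $\delta$, the map $\mathcal F^n/|\mathcal F^n|$ has a fixed point within $O(\delta)$ of $v_*$. This point attracts a ball around $v_*$ exponentially. The radius and the rate do not depend on the perturbation or on $\mathcal H$.*

*Proof.* At $v_*$, the derivative of the normalised reference map is the direct sum of a $3\times3$ matrix on $E$ and of copies of the $2\times2$ matrix $\Lambda^{-1}B^n$. Both matrices have spectral radius below one. The derivative is therefore a strict contraction in an equivalent norm, with equivalence constants independent of $\mathcal H$. By the derivative bounds above, the perturbed map contracts a fixed small ball into itself. ∎

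One such point is the normalisation of $(e,0,1)$, with $n=\Lambda=1$. There the linearisation in the variables $(z-ke,y)$ is $B$. The corresponding fixed point of (2) is

$$z=f,\qquad y=0,\qquad k^2=1-\epsilon^2\langle f,W^{-1}f\rangle. \tag{3}$$

It describes frozen states with $\sigma=\lambda=0$, which continue the phase AF of [3]. By Lemma 2, $\sigma_t\to0$ from every start close to them.

## 4. Analysis of Long-Time States

### 4.1. Summary of Results

Call a set of parameters $(\alpha,r,\phi,\Gamma)$ *$\phi_0$-admissible* if it is non-empty and open, and all its points have $\phi<\phi_0$ and $(\alpha,r)$ in AF. Statements about the finite game hold with probability tending to one as $N\to\infty$, simultaneously for all $\theta$ and all times.

**Theorem 1.** *There is an $n_0$ such that, for every $n\ge n_0$ and every $\phi_0>0$, the following hold on a $\phi_0$-admissible set.*

*(i) In the thermodynamic limit and in the finite game, for every $\theta\in[0,1]$, the sequences $\sigma_t^2$ and $1+\lambda(t)$ converge to positive periodic sequences of minimal period $n$. These do not depend on $\theta$, and the convergence is exponential, uniformly in $N$ and $\theta$. The limiting $\sigma_t^2$ exceeds $100$ once in each period and is below $1$ at all other times.*

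*(ii) The finite game also has the locally attracting zero-volatility states (3). For any start with $k>0$, and so for almost every start on the sphere, convergence of $\lambda(t)$ implies $\lambda(t)\to0$ and $\sigma_t\to0$.*

Thus the assumption of a constant multiplier selects zero volatility, and a linear stability check supports that answer. Yet none of the random starts reaches it.

**Theorem 2.** *For every $\phi_0>0$ there are an integer $n$ and a $\phi_0$-admissible set on which the following holds, in the thermodynamic limit and in the finite game. For every sequence $m_1,m_2,\ldots\in\{7,8\}$ there is a $\theta\in(0,1]$ such that:*

*(i) $0.01<\sigma_t^2<0.02$ at the times $t=n-2+m_1+\dots+m_j$, $j\ge1$, and $\sigma_t^2>0.04$ at all other times $t\ge n$;*

*(ii) every neighbourhood of $\theta$ contains an interval of initial conditions for which $\sigma_t\to0$.*

In the finite game this $\theta$ depends on the sample. In the thermodynamic limit it is non-random.

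### 4.2. The Scalar Recursion

On $E$ we regard $z_t$ and $y_t$ as numbers. The reference system becomes

$$y_t=z_{t+1}-z_t,\qquad z_{t+2}=\sqrt{k^2+a^2y_t^2}-\gamma y_t, \tag{4}$$

with $z_0=0$, $z_1=1$ and $k=\sqrt\theta$. We choose $a$ by setting

$$a-\gamma=\beta^2,\qquad \beta=2\cos(\pi/L),\qquad L=n+\ell,$$

where $\ell\in(0,1)$ is fixed and $n$ is large. Put $S(s)=\sin(\pi s/L)/\sin(\pi/L)$. Then

$$S(s+1)+S(s-1)=\beta S(s),\qquad S(L-s)=S(s).$$

Define the *position* $s_t\in[0,L-1]$ by

$$\frac{z_{t+1}}{z_t}=\frac{\beta S(s_t)}{S(s_t+1)} . \tag{5}$$

Then $y_t$ has the sign of $s_t-1$. For $k=0$, equation (4) gives

$$s_{t+1}=s_t-1\quad(s_t\ge1),\qquad \frac{S(s_{t+1})}{S(s_{t+1}+1)}=\frac{a+\gamma}{a-\gamma}\,\frac{S(1-s_t)}{S(s_t)}\quad(s_t\le1).$$

As $n\to\infty$ we have $a\to4+\gamma$ and $S(s)\to s$. With $\nu=1+\gamma/2$, the second rule becomes

$$
\begin{aligned}
s_{t+1}&\to\psi(s_t), &\psi(s)&=\frac{\nu(1-s)}{(1+\nu)s-\nu}, &&\frac{\nu}{1+\nu}<s\le1,\\
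L-1-s_{t+1}&\to D(s_t), & D(s)&=\frac{s}{\nu-(1+\nu)s}, &&0\le s<\frac{\nu}{1+\nu}.
\end{aligned}\tag{6}
$$

The convergence is in $C^1$ on compact subsets of these ranges. Still for $k=0$, the relation $g_t=a|y_{t-1}|$ gives

$$\sqrt2\,\sigma_t=\frac{a\mp\gamma}{a}\,\frac{|y_t|}{z_{t+1}}=\frac{a\mp\gamma}{a}\,\frac{|S(s_t-1)|}{\beta S(s_t)}, \tag{7}$$

with the upper sign when $y_{t-1}>0$ and the lower sign when $y_{t-1}<0$.

The next lemma shows that $k>0$ merely delays a long passage by a controlled amount.

**Lemma 3.** *Let $z_0=S(d)/\beta$ and $z_1=S(1+d)$, so that $s_0=L-1-d$. Suppose $0\le d\le\frac12$ and $0\le k\le1$. For large $n$,*

$$s_{n-2}=1+\ell-d+\tau,\qquad 0\le\tau\le Ck^2,\qquad z_{n-2}\ge\beta^{n-3},$$

*with $C$ independent of $n$. If $d=0$, then for large $n$:*

*(a) $\tau<0.077$, provided $\gamma$ is close enough to $\frac12$;*

*(b) $\tau>0.055$, provided $\gamma=\frac16$ and $k=1$.*

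*Proof.* As long as $y_j>0$, we can write

$$z_{j+2}=\beta^2y_j+\beta^{j+1}\varepsilon_j,\qquad 0\le\beta^{j+1}\varepsilon_j=\sqrt{k^2+a^2y_j^2}-ay_j\le\frac{k^2}{2ay_j}.$$

Solving this linear recursion gives

$$z_t=\beta^{t-1}\Big[S(t+d)+\sum_{j<t}\varepsilon_jS(t-1-j)\Big],\qquad y_t=\beta^{t-1}\Big[S(t+2+d)+\sum_{j<t}\varepsilon_jS(t+1-j)\Big].$$

For $t\le n-3$ we have $S(t+2+d)\ge\frac12$, and every term in the second sum is non-negative. By induction $y_t>0$ throughout this range, and

$$0\le\varepsilon_j\le\frac{k^2}{2a\beta^{2j}S(j+2+d)}\qquad(j\le n-3). \tag{8}$$

Define $\varrho>0$ and $\tau$, using the principal argument, by

$$1+\sum_{j\le n-3}\varepsilon_j\exp\big(\mathrm i\pi(j+1+d)/L\big)=\varrho\exp(\mathrm i\pi\tau/L).$$

Then $z_t=\beta^{t-1}\varrho\,S(t+d-\tau)$ for $t=n-2$ and $t=n-1$, which gives the formula for $s_{n-2}$. The imaginary part of the sum is non-negative, so $\tau\ge0$. The geometric bound (8) gives $\tau\le Ck^2$ and $\varrho\ge1-o(1)$, hence the bound on $z_{n-2}$. It also gives

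$$\tau=\frac{\sum_j(j+1+d)\varepsilon_j}{1+\sum_j\varepsilon_j}+o(1). \tag{9}$$

Now let $d=0$. For $T<1$, the fraction in (9) is at most $T$ exactly when $\sum_j(j+1-T)\varepsilon_j\le T$. For an upper bound we may therefore replace each $\varepsilon_j$ by its bound (8). As $\gamma\to\frac12$ and $n\to\infty$, that bound is at most $1/[9(j+2)4^j]$ in the limit. Put $Z=\sum_{j\ge0}4^{-j}/(j+2)=16\ln\frac43-4$. The fraction is then at most

$$\frac{4/3-Z}{9+Z}=0.07606\ldots,$$

which proves (a). In case (b) the fraction is at least $\varepsilon_0/(1+\varepsilon_0)$, and $\varepsilon_0\to(\sqrt{661}-25)/12$. This lower bound tends to $0.0558\ldots$. ∎

### 4.3. Periodic States

*Proof of Theorem 1(i).* Take $\ell=\frac1{20}$. We fix $\gamma<\frac12$ close to $\frac12$, then take $n$ large, and finally $\delta$ small.

**The return map.** Consider (4) at the times $t_j=n-2+jn$, and write

$$s_{t_j}=1+x_j,\qquad \kappa_j=k/z_{t_j}.$$

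By Lemma 3, for every $\theta$ we have $x_0\in[0.05,\,0.127]$ and $\kappa_0\le\beta^{3-n}$.

Suppose that $x_j\in I=[-0.082,\,0.127]$ and that $\kappa_j$ is small. Scale so that $z_{t_j}=1$, and first set $k=0$. After two steps the position is $L-1-d$. By (6), $d$ tends to $D(x_j)$ if $x_j\ge0$, and to $D(\psi(1+x_j))$ if $x_j\le0$. In both cases $d<0.14$. Moreover $z_{t_j+1}>0.95$ and $z_{t_j+2}<0.25$, so $z_{t_j+3}>3$.

Restoring $k$ changes $z_{t_j+2}$ and $z_{t_j+3}$ by $O(\kappa_j)$ and leaves them non-negative. Hence $d$ changes by $O(\kappa_j)$ and stays in $[0,\frac12]$. Applying Lemma 3 from time $t_j+2$, after rescaling, we obtain

$$x_{j+1}=P_n(x_j)+O(\kappa_j),\qquad \kappa_{j+1}\le C\beta^{-n}\kappa_j, \tag{10}$$

uniformly in $n$, where $P_n$ is the return map for $k=0$. As $n\to\infty$ and $\gamma\to\frac12$, the map $P_n$ converges uniformly on $I$, and in $C^1$ on $[0,0.055]$, to

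$$P(x)=\frac1{20}-\frac{4x}{5-9x}\quad(x\ge0),\qquad P(x)=\frac1{20}+\frac{2x}{2+9x}\quad(x\le0).$$

Evaluation at the endpoints shows that:

1. $P([0,\,0.127])\subset[-0.0818,\,0.05]$;
2. $x+0.002\le P(x)\le0.05$ on $[-0.082,\,0]$;
3. $P([0,\,0.055])\subset[0.001,\,0.05]$, and $|P'|<0.99$ on $[0,\,0.055]$.

These inequalities leave room for the errors in (10). So $x_j$ stays in $I$, enters $[0,0.055]$ after a bounded number of returns, and converges to the fixed point $x_*$ of $P_n$ in that interval. The convergence is uniform in $\theta$, and $\kappa_j\to0$. The fixed point of $P$ is $0.0271\ldots$, so we may assume $0.026<x_*<0.028$.

**The cycle.** Along the limiting orbit $k=0$, and $y_t$ never vanishes. It is negative exactly once per period, at position $x_*$. By (7), $\sqrt2\,\sigma_t$ is then close to $\frac49(1-x_*)/x_*>15.4$, so $\sigma_t^2>110$. At all other times $0<y_t\le z_{t+1}$, so $\sqrt2\,\sigma_t\le(a+\gamma)/a$ and $\sigma_t^2<0.7$. Also $1+\lambda(t+1)=a\sqrt2\,\sigma_t$ on this orbit. Both sequences therefore have a single large peak in each period.

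**Persistence.** Let $v_*$ be the normalised state at position $1+x_*$. It satisfies $\mathcal F_0^n(v_*)=\Lambda v_*$, and $\Lambda>1$ by Lemma 3. Within $E$, the normalised return map has eigenvalues $0$, $P_n'(x_*)$ and $1/\Lambda$, the last belonging to $k$. So Lemma 2 applies.

At some common time $t_j$, all normalised reference orbits lie well inside the ball given by that lemma. Up to this time $g_t$ is positive. For $\theta>0$ this holds because $g_t\ge k$. For $\theta=0$ it holds because $x_0=0.05$, so all $x_j$ are positive. By compactness the lower bound is uniform in $\theta$.

Over this finite time, the orbits of a $\delta$-perturbation differ from the reference orbits by $O(\delta)$. They therefore enter the ball and converge exponentially to one cycle, which lies within $O(\delta)$ of the reference cycle. The single peak survives, so the minimal period is $n$. Lemma 1 now supplies the admissible set. ∎

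### 4.4. States with a Constant Multiplier

*Proof of Theorem 1(ii).* The states (3) and their stability were obtained in Section 3. Suppose that $k>0$ and $1+\lambda(t)\to\Lambda$. Since $g_t\ge k$, we have $\Lambda\ge1$.

Equations (2) have the form

$$(z_{t+1},y_{t+1})=B_\delta(z_t,y_t)+g_{t+1}(0,f),\qquad \|B_\delta-B\|=O(\delta).$$

The operator $B_\delta$ is a strict contraction in an equivalent norm. Hence $(z_t,y_t)/g_t$ converges to $(z,y)=(1-B_\delta/\Lambda)^{-1}(0,f)$. Uniformly in $\Lambda\ge1$, this vector is bounded and

$$y=\frac{\Lambda(\Lambda-1)}{\Lambda^2+\gamma(\Lambda-1)}\,e+O(\delta).$$

If $\Lambda>1$, then $k/g_t\to0$, and the middle equation of (2) gives $\Lambda=a|y|+O(\delta)$. Since $\Lambda^2\ge4(\Lambda-1)$, it follows that

$$1=\frac{a(\Lambda-1)}{\Lambda^2+\gamma(\Lambda-1)}+O(\delta)\le\frac a{4+\gamma}+O(\delta).$$

This is false for small $\delta$, because $a=\beta^2+\gamma<4+\gamma$. So $\Lambda=1$. The first equation of (2) then gives $Wy=0$, and hence $\sigma_t\to0$. ∎

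The same contraction, with $g_t\equiv1$, shows that these agents would reach zero volatility from every start if the spherical constraint were removed.

### 4.5. Chaotic States

For Theorem 2 we take $\gamma=\frac16$ and $\ell=0.51$. Except during the first passage, we compare with the reference system $a=\frac{25}6$, which corresponds to $L=\infty$. There $S(s)=s$, $\beta=2$ and

$$\psi(s)=\frac{13(1-s)}{25s-13}.$$

For a general state write $\bar z=\langle z,e\rangle$ and $\bar y=\langle y,e\rangle$, and let $\zeta$ be the part of $(z,y)$ orthogonal to $e$. Define the position by $1+\bar y/\bar z=2s/(s+1)$. The eigenvalues of $B$ are $\frac13$ and $-\frac12$, so we can use a norm with $\|B\zeta\|\le\frac12\|\zeta\|$.

We choose the constants in the following order: a small $\eta$; then $\delta'\ll\eta$; then $n$ large; then $\delta$ small. A $\delta$-perturbation of the reference system with $L=n+\ell$ is then also a $\delta'$-perturbation of the one with $L=\infty$. Constants in $O(\eta)$ and $O(\delta')$ are absolute.

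*Proof of Theorem 2(i).* Put $K=[0.515,\,0.56]$ and $K^+=[0.51,\,0.57]$. Call a compact interval $\Theta$ of values of $\theta$ *crossing at time $t$* if, throughout $\Theta$,

$$\bar z_t>0,\qquad s_t\in K,\qquad \max\{k,\|\zeta_t\|\}\le\eta\bar z_t,$$

and the two ends of $\Theta$ are sent to the two ends of $K$.

By Lemma 3, at time $n-1$ both $k/\bar z$ and $\|\zeta\|/\bar z$ are below $\eta$, and the position is as close as we like to $0.51+\tau$. It is therefore below $0.515$ for $\theta=0$ and above $0.56$ for $\theta=1$. So some interval $\Theta_0\subset(0,1]$ is crossing at time $n-1$.

We claim that an interval crossing at time $t$ contains one crossing at time $t+m$, for each $m\in\{7,8\}$. The function $\psi$ decreases from $+\infty$ to $5.72$ on $(0.52,\,0.56]$. Hence

$$K_m=\psi^{-1}(m-1+K^+)\subset K.$$

With $k=0$, the scalar recursion maps $K_m$ onto $K^+$ in $m$ steps. By (5) it multiplies $z$ by

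$$\frac{2s}{1+s}\;2^{m-1}\;\frac{\psi(s)-m+2}{\psi(s)+1}>8.5. \tag{11}$$

Choose a subinterval on which $s_t$ stays in $K_m$ and runs between its ends. For $m$ steps the true orbit differs from the scalar orbit by $O(\eta)\bar z_t$. Thus $\bar z_{t+m}\ge8\bar z_t$, while $k$ is unchanged and $\|\zeta_{t+m}\|\le(\eta+O(\delta'))\bar z_t$. At the two ends of the subinterval, $s_{t+m}$ lies on opposite sides of $K$. A further subinterval is therefore crossing, as claimed.

We obtain nested intervals $\Theta_j$, crossing at the times $n-1+m_1+\dots+m_j$. Take any $\theta$ in their intersection. One step before each of these times, for $j\ge1$, the scalar position lies in $[1.51,\,1.57]$. Equation (7) then gives $0.013<\sigma^2<0.016$. At all other times $t\ge n$, the scalar position lies in $K^+$ or is at least $2.51$, and (7) gives $\sigma^2>0.041$. The errors are $O(\eta)$, which proves (i). ∎

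*Proof of Theorem 2(ii).* Let $\mathcal U$ be the open set of states attracted to the ray through (3). It suffices to show that each $\Theta_j$ contains a point whose orbit lies in $\mathcal U$. Any limit point of these points lies in every $\Theta_j$, and so satisfies both (i) and (ii).

Suppose that no orbit from $\Theta_j$ meets $\mathcal U$. Consider the cone

$$\mathcal C=\{\bar z>0,\ |\bar y|\le2\bar z,\ 0<k\le2\bar z,\ \|\zeta\|\le\eta\bar z\}.$$

Let $v_t\in\mathcal C$ lie on one of these orbits and have $\bar y_t\le0$. Scale so that $\bar z_t=1$. For the next three steps the barred variables obey (4) up to $O(\eta)$. We need four consequences.

**(a)** *There is an absolute constant $\eta_1>0$ such that $\max\{|\bar y_t|,|\bar y_{t+1}|\}\ge\eta_1$.* Indeed, $\bar y_{t+1}=k-1+O(|\bar y_t|+\eta)$. If both quantities were small, $v_t$ would be close to $(e,0,1)$, and so in $\mathcal U$ by Lemma 2. We take $\eta\ll\eta_1$.

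**(b)** *If $\bar y_{t+1}\le0$, then $v_{t+1}\in\mathcal C$.* Here (4) gives $\max\{k,a|\bar y_t|\}\le1-|\bar y_t|+O(\eta)$. Hence $\bar z_{t+1}\ge\frac45$ and $k\le2\bar z_{t+1}$. Also $|\bar y_{t+1}|\le\bar z_{t+1}+O(\eta)$, and $\|\zeta_{t+1}\|\le\eta/2+O(\delta')\le\frac45\eta$.

**(c)** *If $\bar y_t=0$ and $\bar y_{t+1}\le0$, then $\bar y_{t+2}>0$.* Up to $O(\eta)$ we have $\bar z_{t+2}=k$ and $\bar z_{t+3}\ge k+\gamma|\bar y_{t+1}|$. By (a), $|\bar y_{t+1}|\ge\eta_1$.

**(d)** *If $\bar y_{t+1}=0$, then $\bar y_{t+2}<0$.* Up to $O(\eta)$ we have $\bar z_{t+3}=k\le\bar z_{t+2}$, so $\bar y_{t+2}\le O(\eta)$. By (b) we may apply (a) at time $t+1$, which gives $|\bar y_{t+2}|\ge\frac45\eta_1$.

Call a compact subinterval of $\Theta_j$ *descending at time $t$* if $v_t\in\mathcal C$ and $\bar y_t,\bar y_{t+1}\le0$ throughout, with $\bar y_t=0$ at one end and $\bar y_{t+1}=0$ at the other.

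Such an interval exists. Choose a subinterval whose position at the crossing time runs across $\psi^{-1}([6.6,\,7.2])\subset K$, and let $t$ be seven steps later. The growth bound (11) still holds, so $v_t\in\mathcal C$ and $k\le\eta\bar z_t$. The position $s_t$ now runs from about $0.6$ to about $1.2$. At the first end $\bar y_t<0<\bar y_{t+1}$, because $\psi(0.6)=2.6$. Move from that end to the first zero of $\bar y_t$. There $\bar y_{t+1}<0$, since $k\le\eta\bar z_t$. The segment from this point back to the nearest zero of $\bar y_{t+1}$ is descending.

An interval descending at time $t$ contains one descending at time $t+1$. Indeed, by (d), $\bar y_{t+2}$ is negative at the end where $\bar y_{t+1}=0$, and by (c) it is positive at the other end. Keep the segment from the former end to the first zero of $\bar y_{t+2}$, and use (b).

By compactness, some orbit has $v_t\in\mathcal C$ and $\bar y_t\le0$ for all large $t$. By (a),

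$$\bar z_{t+2}\le(1-\eta_1+O(\eta))\,\bar z_t,$$

so $\bar z_t\to0$. This contradicts $0<k\le2\bar z_t$. Lemma 1 again supplies the admissible set. ∎

## 5. Populations with One Kind of Heterogeneity

Our examples use differences in both memory and learning rate. We now show that Theorem 1(i) needs both. Allow finitely many types $(\rho_i,\Gamma_i)$, in fixed proportions, and arbitrary $\alpha$ and $r$. Inner products converge at fixed times by the argument of Lemma 1. We assume, as (1) requires, that the limiting $1+\lambda(t)$ is positive.

**Proposition 3.** *Suppose that either*

*(i) all learning rates are equal; or*

*(ii) all memory factors are equal, and the variance of $q_i(0)$ is proportional to $\Gamma_i$.*

*Then, in the thermodynamic limit,*

$$\sum_t[1+\lambda(t+2)]\,(\sigma_{t+2}-\sigma_t)^2<\infty .$$

*In particular, the game cannot converge to a cycle with positive $1+\lambda$ whose volatility has minimal period three or more.*

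*Proof.* Put $x_t=\mathbf q(t)/(r\sqrt N)$, and regard $\rho$ and $\Gamma$ as diagonal matrices. Equation (1) reads

$$[1+\lambda(t+1)]\,x_{t+1}=Mx_t+b,\qquad M=\rho-\Gamma X^TX,\qquad b=-\epsilon\Gamma X^Tf .$$

We claim that $\langle Mx_s,x_t\rangle=\langle x_s,Mx_t\rangle$ in the limit. In case (i), $M$ is symmetric.

In case (ii), $\rho$ is a scalar. Put $U=\rho-X\Gamma X^T$. Then $M^tb=-\epsilon\Gamma X^TU^tf$ and $\Gamma M^T=M\Gamma$. Concentration as in Lemma 1 and cyclicity of the trace give, up to $o(1)$,

$$\langle M^sb,M^tb\rangle=\frac{\epsilon^2}p\operatorname{tr}\big(U^{s+t}X\Gamma^2X^T\big),\qquad \langle M^sx_0,M^tx_0\rangle=\frac{\operatorname{tr}(M^{s+t}\Gamma)}{\operatorname{tr}\Gamma},\qquad \langle M^sx_0,M^tb\rangle=0 .$$

These expressions depend only on $s+t$. Each $x_t$ is a linear combination of the vectors $M^jx_0$ and $M^jb$, so the claim follows.

We can now use the classical Lyapunov function for symmetric parallel dynamics [18, 19],

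$$F_t=\langle x_{t+1},Mx_t\rangle+\langle b,x_t+x_{t+1}\rangle .$$

It is bounded, and

$$F_{t+1}-F_t=\langle x_{t+2}-x_t,\,Mx_{t+1}+b\rangle=\tfrac12[1+\lambda(t+2)]\,|x_{t+2}-x_t|^2 .$$

Finally, $\sqrt2\,\sigma_t=|f+\epsilon^{-1}Xx_t|$ is a Lipschitz function of $x_t$. Summing over $t$ proves the proposition. ∎

## 6. Conclusions

The two-frequency stationary states of the spherical MG do not follow from linearity and sphericity alone. What excludes longer cycles in the homogeneous game is that its update matrix is symmetric with respect to the norm defining the sphere. Two types of agents suffice to break this symmetry.

Three features of the solution in [3] then fail. There is no finite list of phases, since every sufficiently large period occurs on an open set of parameters. A stationary solution can be linearly stable and still describe none of the random starts. Finally, the long-time volatility can depend discontinuously on the initial condition, at uncountably many points.

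The construction has limits. It requires small $\alpha$ and $r$, and we have not estimated $n_0$ or the sizes of the parameter sets. The impatient agents are few, but they carry most of the norm along the cycles. The chaotic initial conditions of Theorem 2 may have Lebesgue measure zero. It remains open whether the game has a chaotic attractor with a basin of positive measure, and whether long cycles occur at $r=1$.
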